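# Approaching the Integrality Gap in Near-Linear Time for Packing and Covering with Disks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chekuri, Har-Peled and Quanrud showed that the LP relaxations of many geometric packing and covering problems can be solved approximately in nearly linear time. We show that for disks the LP can also be rounded almost optimally in nearly linear time. For every fixed $\varepsilon>0$, our randomized algorithm returns an integer solution within a factor $(1+\varepsilon)\gamma$ of the LP value. Here $\gamma$ is the largest integrality gap of any instance obtained from the input by deleting ranges. The algorithm needs neither the value of $\gamma$ nor a rounding scheme that attains it.

The result applies to weighted set cover, hitting set, independent set and dominating set for disks in the plane, and to multicover and packing with bounded demands and capacities. More generally, it holds for range spaces with hereditary nearly planar supports that are given explicitly or through an efficient emptiness oracle with deletions. Halfspaces in $\mathbb R^3$ are an example. The main ingredient is a near-linear time additive approximation scheme for weighted instances of bounded depth.

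## 1. Introduction

Set Cover and Independent Set are much easier to approximate for geometric objects than for arbitrary set systems, and disks in the plane are the standard example. Local search and separator methods give polynomial or quasi-polynomial time approximation schemes for several problems on disks [13, 18, 21]. These schemes are slow, and to some extent they must be. Even for independent sets of unit disks, a $(1+\varepsilon)$-approximation in time $f(\varepsilon)n^{O(1)}$ would imply $\mathrm{FPT}=\mathrm{W}[1]$ [7]. For fast algorithms, the main general tool has been linear programming.

**Fast LP-based algorithms.** An LP-based algorithm computes a fractional solution and then rounds it. For disks, the rounding loses only a constant factor. This was shown via $\varepsilon$-nets for unweighted covering [5], via quasi-uniform sampling for weighted covering [14, 16, 17], and via contention resolution for packing [18, 24].

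Agarwal and Pan [27] obtained near-linear time implementations for unweighted covering. Chekuri, Har-Peled and Quanrud [29] then solved the LPs to accuracy $1\pm\varepsilon$ in near-linear time, with weights, capacities and demands, using only emptiness oracles with deletions. Chan and He [28] gave a near-linear time $O(1)$-approximation for weighted set cover by disks and by halfspaces in $\mathbb R^3$.

**Limitations of previous work.** After [29], the fractional stage loses essentially nothing, so the ratio is decided by the rounding stage. The best one can hope for, relative to the LP, is the integrality gap. The existing fast algorithms each implement one particular rounding scheme and inherit its constant. For unweighted hitting set of disks this constant is $13.4$ [22], and for weighted set cover it is left unspecified [17, 28]. None of these schemes is known to attain the gap. A better scheme might be slow, and a better bound on the gap might not come with an algorithm at all.

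This leaves a basic question: *does insisting on near-linear time cost anything in the quality of LP-based approximations?*

**Our contributions.** For disks it costs at most a factor $1+\varepsilon$. For every fixed $\varepsilon>0$, we give a randomized near-linear time algorithm whose ratio is at most $1+\varepsilon$ times the integrality gap, for each of the following problems.

- **(A)** Maximum weight packing of disks into points of bounded capacity.
- **(B)** Maximum weight independent set of disks.
- **(C)** Minimum weight set cover, hitting set and dominating set for disks.
- **(D)** Minimum weight multicover of points by disks, with bounded demands.

Thus every upper bound on one of these gaps, however it is proved, is achieved up to $1+\varepsilon$ by the same near-linear time algorithm. For instance, a nonconstructive proof that weighted point sets have $\rho$-nets of size $\alpha/\rho$ with respect to disks, for all $\rho$, yields a near-linear time $(1+\varepsilon)\alpha$-approximation for unweighted hitting set. The guarantee also adapts to the instance: if the input and its subinstances have a small gap, the output is correspondingly good.

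We do not determine the numerical values of the gaps. Nor do we rule out better near-linear time approximations that are analyzed against something other than the LP.

## 2. Background and formal statement of results

Let $(P,R)$ be a range space with $m$ points and $n$ ranges. For $S\subseteq R$ and $p\in P$, the *trace* $S(p)$ is the set of ranges of $S$ that contain $p$. For a vector $x$ and an index set $q$, we write $x(q)=\sum_{r\in q}x_r$.

**Definition 2.1.** An *instance* consists of $(P,R)$, weights $c:R\to\mathbb R_{>0}$, and integers $b_p\in\{1,\dots,d\}$ for $p\in P$. The *covering* and *packing* problems are
$$\min\{\langle c,x\rangle : x(R(p))\ge b_p\ \ \forall p\}\qquad\text{and}\qquad\max\{\langle c,x\rangle : x(R(p))\le b_p\ \ \forall p\}.$$
For $S\subseteq R$, let $\mathrm{OPT}(S)$ and $\mathrm{LP}(S)$ be the optima over $x\in\{0,1\}^R$ and $x\in[0,1]^R$, respectively, with $x$ supported on $S$. We write $\mathrm{LP}=\mathrm{LP}(R)$. Covering instances are assumed to be feasible.

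**Definition 2.2.** The *hereditary gap* $\gamma$ of a covering instance is the maximum of $\mathrm{OPT}(S)/\mathrm{LP}(S)$ over all feasible $S\subseteq R$. For a packing instance it is the maximum of $\mathrm{LP}(S)/\mathrm{OPT}(S)$ over all nonempty $S\subseteq R$.

For a class of instances closed under deleting ranges, the supremum of $\gamma$ is the usual integrality gap of the class. The weights are fixed in Definition 2.2, so unweighted instances are measured against the unweighted gap.

**Definition 2.3.** A hypergraph $(V,E)$ is *nearly planar* if for every $S\subseteq V$ there is a graph on $S$, called a *support*, such that

1. every nonempty set $e\cap S$ with $e\in E$ induces a connected subgraph, and
2. the graph becomes planar after deleting at most four vertices.

A range space is nearly planar if the hypergraph $(R,\{R(p):p\in P\})$ is.

This property survives deleting points and ranges. It holds for pseudo-disks and other non-piercing regions, in the primal, dual and intersection settings [31], and for balls in planar graphs [35]. In Section 6 we verify it for halfspaces in $\mathbb R^3$. Supports appear only in our analysis and are never computed.

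**Input models.** We allow two models.

- In the *explicit model* the incidences are listed, and $N$ is $m+n$ plus their number.
- In the *oracle model* of [29], $N=m+n$. Any $Q\subseteq P$ can be preprocessed in $\widetilde O(|Q|)$ time. After that, testing whether a range meets $Q$ and deleting a point of $Q$ take $\widetilde O(1)$ amortized time.

In both models we can report the points of $Q$ in a given range, at cost $\widetilde O(1)$ per point, while deleting points from $Q$ [29, Lemma 4.1]. In the explicit model one simply scans the lists.

**Notation 2.1.** $\widetilde O(\cdot)$ hides a factor $(\log N)^{O(1)}$ whose exponent is an absolute constant. High probability means $1-1/\mathrm{poly}(N)$. We take $N$ to be larger than a suitable constant.

### 2.1. Results

**Theorem 2.1.** *Consider a covering or packing instance on a nearly planar range space, in either input model, with $b_p\le d$ for all $p$ and hereditary gap $\gamma$. For $\varepsilon\in(0,1)$, one can compute with high probability, in $2^{\mathrm{poly}(d/\varepsilon)}\cdot\widetilde O(N)$ time, a feasible set $X\subseteq R$ such that*
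$$c(X)\le(1+\varepsilon)\,\gamma\,\mathrm{LP}\quad\text{(covering)},\qquad c(X)\ge\frac{\mathrm{LP}}{(1+\varepsilon)\,\gamma}\quad\text{(packing)}.$$

**Corollary 2.1.** *The guarantee and running time of Theorem 2.1 hold for the following problems, where $N$ is the number of input objects and $d$ is the largest demand or capacity.*

1. *Weighted covering, multicovering and packing for points and disks in $\mathbb R^2$, or points and halfspaces in $\mathbb R^3$, in both the primal and the dual range space.*
2. *Minimum weight dominating set and maximum weight independent set of disks in general position. The independent set LP has one constraint for each point of the plane.*

For pseudo-disks and for balls in planar graphs, Theorem 2.1 applies in the explicit model.

The main tool is the following approximation scheme.

**Theorem 2.2.** *Consider an explicit covering or packing instance of size at most $N$ on a nearly planar range space. Suppose that every point lies in at most $\Delta$ ranges, and that the weights are within a $\mathrm{poly}(N)$ factor of each other. For $\delta\in(0,1)$, one can compute with high probability, in $2^{\mathrm{poly}(\Delta/\delta)}\cdot\widetilde O(N)$ time, a feasible solution whose weight differs from the optimum by at most $\delta\,c(R)$.*

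### 2.2. Technical ideas and other related work

The algorithm has two parts. First, we round the LP solution only partially, to a vector whose support $S$ has very small depth and satisfies $\mathrm{LP}(S)\approx\mathrm{LP}$. This step adapts quasi-uniform sampling [14, 16, 17, 28], stopped early enough that it loses only $1+\varepsilon$. By the definition of $\gamma$, the set $S$ contains a good integer solution. Second, we find a nearly optimal solution inside $S$ by Theorem 2.2.

Most of the work is in the second part, which follows the outline of Lipton and Tarjan [1] and Baker [4]: discard a little weight, then use dynamic programming. The difficulty comes from the weights, since a heavy range may meet many light ones and cannot be discarded. Dvořák studied weighted separators with a few exceptional vertices [33]. His results for general classes with strongly sublinear separators give polylogarithmic treewidth (see [32]), which is too large here.

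We separate vertices only when many others have a similar weighted degree, and pay for the separators with a potential function. This yields bags of size $\mathrm{poly}(\log\log N)$. A second pass makes large bags so rare that the dynamic program takes near-linear time.

Rounding schemes that match an unknown integrality gap are known for constraint satisfaction problems [11, 15]. Those gaps are taken over all instances of a CSP, not over a geometric class. Bhore and Chan [34] accelerate geometric approximation algorithms in a black-box manner, at the price of a constant factor in the ratio. They also use an LP kernel to obtain a near-linear time approximation scheme for unweighted vertex cover of disks.

## 3. Sparsifying the fractional solution

### 3.1. Preliminaries

Given an ordering of the vertices of a hypergraph, a *prefix* is a nonempty initial segment of a hyperedge. The *rank* is the largest size of a hyperedge. The next lemma is a standard use of the Clarkson–Shor technique [3]; compare [9, 26].

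**Lemma 3.1.** *Let $(V,E)$ be nearly planar of rank at most $\Delta$, where $\Delta\ge2$. In $\widetilde O(\Delta^2|E|+|V|)$ time one can order $V$ so that every vertex shares hyperedges with at most $42\Delta$ earlier vertices, and is the last element of $O(\Delta^8)$ distinct prefixes.*

*Proof.* Call two vertices adjacent if they share a hyperedge. Fix $S\subseteq V$ and sample each of its vertices with probability $1/\Delta$. With probability at least $\Delta^{-2}(1-1/\Delta)^{\Delta-2}\ge1/(3\Delta^2)$, a given adjacent pair in $S$ is exactly the intersection of a hyperedge with the sample. It is then an edge of the support of the sample. That support has at most $7|S|/\Delta$ edges in expectation, so $S$ has at most $21\Delta|S|$ adjacent pairs. Repeatedly removing a vertex of minimum degree, and placing it last, gives the first claim.

A prefix ending at $v$ is determined by its intersection with the earlier neighbors of $v$. No nine vertices are shattered, because their support would be $K_9$. The Sauer–Shelah lemma gives the second claim. ∎

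We may assume $d,1/\varepsilon\le N$, since otherwise exhaustive search meets the time bound. At a loss of $1+O(\varepsilon)$, we may also assume that the weights are within a $\mathrm{poly}(N)$ factor of each other.

- For packing, delete the ranges of weight less than $(\varepsilon/n)\max_rc_r$.
- For covering, add ranges in order of weight until they form a feasible solution, and let $\lambda$ be the last weight. Then $\mathrm{LP}\ge\lambda$. Deleting the ranges heavier than $n\lambda$ does not change $\mathrm{LP}$: total mass $t$ on them can be replaced by raising every range of weight at most $\lambda$ by $t$, capped at $1$. Raising all weights to at least $\varepsilon\lambda/n$ then increases $\mathrm{LP}$ and $\gamma$ by a factor of at most $1+\varepsilon$.

Let $\eta\le1/20$ be a sufficiently small constant multiple of $\varepsilon$. Call $y\in[0,1]^R$ *$\theta$-feasible* if it violates each constraint by at most an additive $\theta$.

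**Fact 3.1** ([19], [29, Theorem 2.2]). *In either model one can compute with high probability, in $\mathrm{poly}(d/\eta)\cdot\widetilde O(N)$ time, an $\eta$-feasible $x\in[0,1]^R$ with $\langle c,x\rangle\le(1+\eta)\mathrm{LP}$ for covering, or $\langle c,x\rangle\ge(1-\eta)\mathrm{LP}$ for packing.*

To get this form, run the mixed packing and covering solver with accuracy $\Theta(\eta/d)$, search over the objective value, and scale so that $x\le1$.

**Lemma 3.2.** *Let $y$ be $\theta$-feasible with support $S$, where $\theta<1$. Then $\mathrm{LP}(S)\le\langle c,y\rangle/(1-\theta)$ for covering, and $\mathrm{LP}(S)\ge\langle c,y\rangle/(1+\theta)$ for packing.*

*Proof.* For packing, $y/(1+\theta)$ is feasible. For covering, let $y'_r=\min\{1,y_r/(1-\theta)\}$. Suppose that only $t<b_p$ ranges containing $p$ have $y'_r=1$. The others have $y$-mass at least $b_p-t-\theta\ge(1-\theta)(b_p-t)$, so $y'$ satisfies the constraint of $p$. ∎

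### 3.2. Partial rounding

A *state* is a vector $y\in[0,1]^R$ together with a set $A\subseteq\{r:y_r=1\}$ of *purchased* ranges. For packing, $A$ is always empty. We use the following terms.

- The *value* of the state is $\langle c,y\rangle+c(A)$.
- A point $p$ is *open* if $|A(p)|<b_p$.
- The state is *$L$-sparse* if all $y_r$ are multiples of $1/L$ and every open point lies in at most $L^3$ ranges of $\operatorname{supp}y$.
- To *fix* a range means, for covering, to set its coordinate to $1$ and purchase it. For packing it means to set its coordinate to $0$.

For an integer $L\ge d/\eta^2$, an *$L$-step* rounds each $y_r$ independently to an adjacent multiple $z_r$ of $1/L$, with $\mathbf E z_r=y_r$. For covering, it then *marks* each $r$ with $z_r>0$ independently with probability $\eta/L$, and fixes the marked ranges. Since $\Pr[z_r>0]\le Ly_r$, the range $r$ is marked with probability at most $\eta y_r$.

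A set $q\subseteq R$ is *bad* for the step in the following cases.

- *Covering:* $z(q)<\min\{y(q),d\}-\eta$; or $q$ has at least $L^3/2$ ranges with $z_r>0$ but fewer than $d$ marked ranges.
- *Packing:* $z(q)>y(q)+\eta$.

**Lemma 3.3.** *A given set $q$ is bad with probability at most $2\exp(-\eta^2L/(5d))$, provided that $y(q)\le d+1$ in the packing case.*

*Proof.* Let $\mu=y(q)$. The variable $Lz(q)$ is a sum of independent $[0,1]$ variables and has mean $L\mu$. For packing, the Chernoff bound gives probability at most $\exp(-\eta^2L/(2\mu+2\eta/3))$, which suffices.

For covering, the first event has probability at most $\exp(-\eta^2L/(2d))$. This is immediate if $\mu\le d$. If $\mu>d$, it follows because the required deviation is $\mu-d+\eta\ge\mu\eta/d$. For the second event, condition on $z$. The expected number of marks is at least $\eta L^2/2\ge2L\ge2d$, so the probability is at most $\exp(-L/4)$. ∎

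When $L$ is less than logarithmic, some sets will be bad. We repair them through their prefixes. Below, $C$ is a sufficiently large absolute constant.

**Lemma 3.4.** *Suppose we have an $M$-sparse, $\theta$-feasible state, with $M\ge1/\eta$ and $\theta\le1$, and the traces of its open points on $\operatorname{supp}y$. Let $L=\lceil Cd\eta^{-2}\ln M\rceil$. In $\mathrm{poly}(M)\cdot\widetilde O(N)$ time one can compute an $L$-sparse, $(\theta+\eta)$-feasible state. Its expected value is at most $1+4\eta$ times the old value for covering, and at least $1-\eta$ times the old value for packing.*

*Proof.* Order $\operatorname{supp}y$ by Lemma 3.1, applied to the traces of the open points. Perform an $L$-step, and then fix the last element of every bad prefix. Call the resulting vector $y'$.

A range $r\in\operatorname{supp}y$ ends $O(M^{24})$ prefixes. By Lemma 3.3, one of them is bad with probability at most $M^{-2}\le\eta y_r$. Fixing $r$ raises the value by at most $2c_r$ for covering, and lowers it by at most $c_r$ for packing. Together with the bound on marking, this gives the claimed expectations.

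A point that was not open remains satisfied by $A$. Let $p$ be an open point with trace $e$. Let $q$ be the longest prefix of $e$ that is not bad, or $q=\emptyset$ if there is none. Every range of $e\setminus q$ ends a bad prefix, and so has been fixed.

For packing, $y'(e)\le z(q)\le y(e)+\eta\le d+2$. This gives $(\theta+\eta)$-feasibility. It also shows that $p$ lies in at most $(d+2)L\le L^3$ ranges of $\operatorname{supp}y'$.

For covering, $y'(e)\ge z(q)+|e\setminus q|\ge\min\{y(e),d\}-\eta$, which gives $(\theta+\eta)$-feasibility. If $p$ is still open, then fewer than $d$ ranges of $e$ were fixed, and in particular fewer than $d$ were marked. Since $q$ is not bad, it has fewer than $L^3/2$ ranges with $z_r>0$. Hence $p$ lies in at most $L^3/2+d\le L^3$ ranges of $\operatorname{supp}y'$. ∎

**Lemma 3.5.** *Given $x$ as in Fact 3.1, one can compute with probability $\Omega(\eta)$, in $\mathrm{poly}(d/\eta)\cdot\widetilde O(N)$ time, an $L$-sparse, $4\eta$-feasible state together with the traces of its open points on its support, where*
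$$L\le\mathrm{poly}(d/\eta)\cdot\log\log\log N.$$
*Its value is at most $(1+O(\eta))\mathrm{LP}$ for covering, and at least $(1-O(\eta))\mathrm{LP}$ for packing.*

*Proof.* Apply an $L_1$-step to $(x,\emptyset)$, with $L_1=\lceil Cd\eta^{-2}\ln(N/\eta)\rceil$. Let $\mathcal E$ be the event that no set $R(p)$ is bad. By Lemma 3.3, $\Pr[\mathcal E]\ge1-\eta/N^2$. On $\mathcal E$ the new state is $2\eta$-feasible and $L_1$-sparse, by the preceding proof with $q=e=R(p)$.

Next we list the traces. Report the points in each purchased range, deleting a point $p$ once it has been reported $b_p$ times. Then report the remaining points in each range of the support, aborting if some point is reported more than $L_1^3$ times. This takes $\widetilde O(L_1^3N)$ time. Finally, apply Lemma 3.4 twice. Let $Z$ be the final value if $\mathcal E$ holds, and $Z=0$ otherwise.

For covering, $\mathbf EZ\le(1+4\eta)^3\langle c,x\rangle$. By Markov's inequality, $Z$ is at most $1+\eta$ times this bound with probability at least $\eta/2$. So with probability at least $\eta/4$ this happens and $\mathcal E$ holds.

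For packing, every single range is feasible, so $c(R)\le n\,\mathrm{LP}$. Hence $\mathbf EZ\ge(1-4\eta)\mathrm{LP}$. Also $Z\le(1+4\eta)\mathrm{LP}$ by Lemma 3.2. Markov's inequality, applied to $(1+4\eta)\mathrm{LP}-Z$, shows that $Z\ge(1-12\eta)\mathrm{LP}$ with probability at least $1/2$. ∎

## 4. Decomposing weighted hypergraphs

Throughout this section, $(V,E)$ is a nearly planar hypergraph of rank at most $\Delta$, with $2\le\Delta\le N$ and $|V|,|E|\le N$. The hyperedges have positive weights $\omega_e$ within a $\mathrm{poly}(N)$ factor of each other. For $F\subseteq E$, let $V(F)=\bigcup F$, and let
$$a_F(v)=\sum_{e\in F:\,v\in e}\omega_e$$
be the weighted degree. For a vector $a$ and a vertex set $Y$, put $\|a\|_Y=(\sum_{v\in Y}a(v)^2)^{1/2}$.

In a *tree decomposition* of a hypergraph, every hyperedge lies in some bag, and the bags that contain a given vertex form a subtree.

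**Theorem 4.1.** *For $\delta\in(0,1)$, one can with high probability, in $\mathrm{poly}(\Delta/\delta)\cdot\widetilde O(N)$ time, discard hyperedges of total weight at most $\delta\,\omega(E)$ and compute a rooted tree decomposition of the rest such that every node has at most four children and*
$$\sum_t4^{|\mathrm{bag}(t)|}\le2^{\mathrm{poly}(\Delta/\delta)}\cdot\widetilde O(N).$$

### 4.1. Finding separators without the support

We use three known tools.

**Fact 4.1** ([6, 8]). *Let $G$ be a planar graph with vertex costs $a\ge0$, and let $T\subseteq V(G)$. There is a vertex set of cost $O(\|a\|_{V(G)})$ whose removal leaves at most $2|T|/3$ vertices of $T$ in each component.*

**Fact 4.2** (cut-matching game [10]). *There is a constant $\alpha>0$ with the following property. On a set of sufficiently large even size $t$, a randomized strategy proposes $O(\log^2t)$ bisections, one at a time, and an adversary answers each with a perfect matching across it. With probability at least $3/4$, the union of the matchings has edge expansion at least $\alpha$. The strategy takes $\widetilde O(t)$ time.*

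**Fact 4.3** ([23, 20, 2]). *In an undirected network with $M$ edges and polynomially bounded capacities, one can compute with high probability, in $\widetilde O(M/\theta^{O(1)})$ time, a flow and a cut whose values are within a factor $1+\theta$. In $\widetilde O(M)$ time, a flow can be randomly rounded to an integral flow in which each edge value is rounded up or down and keeps its expectation. In the same time one can list the first and last edges of the paths in a path decomposition.*

The next proof follows the usual route from Fact 4.2 to balanced cuts, with padded matchings as in [30]. We give it because we need the loss to depend on $|T|$ and not on $N$.

**Lemma 4.1.** *There is a constant $k_0$ with the following property. Let $F\subseteq E$ and $T\subseteq Y\subseteq V(F)$, with $k=|T|\ge k_0$. With high probability, in $\widetilde O(\Delta|F|)$ time, one can split $Y$ into two parts, each with at most $3k/4$ vertices of $T$, so that the hyperedges of $F$ meeting both parts have weight $O(\Delta\|a_F\|_Y\log^4k)$.*

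*Proof.* Build a graph $G$ on $Y$ by joining the vertices of each $e\cap Y$, for $e\in F$, in a path whose edges have weight $\omega_e$. It suffices to find a suitable cut of $G$.

*A good cut exists.* Let $T'\subseteq T$ have even size $t\ge k/2$. From the support on $Y$, remove the exceptional vertices of Definition 2.3 and a separator given by Fact 4.1 for $T'$ and the costs $a_F$. The removed set $Z$ has $a_F(Z)=O(\|a_F\|_Y)$. The remaining components and the single vertices of $Z$ each contain at most $2t/3$ vertices of $T'$. They can therefore be grouped into two sides, each with at least $t/3$ vertices of $T'$.

If $e$ avoids $Z$, then $e\cap Y$ lies in one component. So this cut, which we call the *reference cut*, has weight at most $\Delta\,a_F(Z)\le\beta$, where $\beta$ is a fixed constant times $\Delta\|a_F\|_Y$.

*Finding a weakly balanced cut.* Let $h=\Theta(\log^2k)$ bound the number of rounds in Fact 4.2, and put $\zeta=\alpha t/(36h)$. Play the game on $T'$. Given a bisection, attach a source to one half and a sink to the other by edges of capacity $1$. Give each edge of $G$ capacity $\zeta/\beta$ times its weight. Apply Fact 4.3 with $\theta=\zeta/t$.

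If the returned cut has value at most $t/2-\zeta$, stop. In $G$ this cut has weight at most $t\beta/(2\zeta)=O(h\beta)$, and each side has at least $\zeta$ vertices of $T'$.

Otherwise the flow has value at least $t/2-2\zeta$. Round it, match the two ends of each flow path, and complete the matching arbitrarily. In expectation, at most $2\zeta$ pairs are added in the completion, and at most $\zeta$ flow paths cross the reference cut.

Over the whole game, the expected number of matched pairs across the reference cut is thus at most $3h\zeta=\alpha t/12$. Expansion $\alpha$ requires at least $\alpha t/3$ such pairs. By Markov's inequality and Fact 4.2, we stop with a cut with probability at least $1/2$. We repeat the game until this happens.

*Balancing.* Start with $U=\emptyset$. While $|T\cap U|<k/4$, run the procedure above on $T'=T\setminus U$, omitting one vertex if parity requires it. Add to $U$ the side that has at most half of $T'$. Each iteration adds $\Omega(k/h)$ vertices of $T$, and at the end $k/4\le|T\cap U|\le5k/8+1\le3k/4$. The cut defined by $U$ has weight $O(h^2\beta)$. ∎

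### 4.2. The recursive decomposition

The procedure takes an initial boundary $B_0\subseteq V(E)$, a bound $\nu\ge\max\{2,|V(E)|\}$, and an integer $g$ with
$$2^g\ge\bigl(2(\Delta/\delta)(|B_0|+\log\nu)\bigr)^{c_0},\tag{4.1}$$
where $c_0$ is a sufficiently large absolute constant. Put
$$s=\lceil\Delta^4g^{16}/\delta^2\rceil,\qquad\kappa=sg,\qquad\sigma=\sqrt{\Delta/2^g}.$$
By (4.1), $g$ exceeds any constant we need, and $\kappa\le2^g$. The procedure also takes a stopping size $n_0\ge8\kappa$.

A node is a pair $(F,B)$ with $B\subseteq V(F)$, and the root is $(E,B_0)$. If $|V(F)|\le n_0$, the node is *small*, and it is a leaf with bag $V(F)$. Otherwise it is *large*. In that case write $W=\omega(F)$ and $a=a_F$, and proceed as follows.

1. For $i=1,\dots,g$, let the $i$th *class* be $\{v:2^{-i}W<a(v)\le2^{1-i}W\}$. A class is *crowded* if it has at least $s$ vertices. Let $Y'$ be the union of the crowded classes and $H$ the union of the other classes, so that $|H|\le\kappa$. Put $Y=V(F)\setminus H$. The bag of the node is $B\cup H$.
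2. If $\|a\|_{Y'}>\sigma W$, the node has *type I*, and $T$ is a crowded class that maximizes $a(T)$. Otherwise it has *type II*, and $T=Y$.
3. Split $Y$ by Lemma 4.1 with respect to $T$. If $|B\cap Y|\ge k_0$, also split $Y$ with respect to $B\cap Y$. The common refinement has at most four parts $Y_i$.
4. Hyperedges contained in $H$ stay at this node. Hyperedges that meet two parts are discarded. Every other hyperedge meets exactly one part $Y_i$ and is placed in $F_i$. Each nonempty $F_i$ gives a child $(F_i,(B\cup H)\cap V(F_i))$.

Any node at depth $2^g$ is removed, and all its hyperedges are discarded.

**Lemma 4.2.** *With high probability the procedure takes $\widetilde O(2^g\Delta|E|)$ time, discards weight at most $\delta\,\omega(E)$, and gives a tree decomposition of the remaining hyperedges. A node $(F,B)$ at depth $j$ has $|B|\le5\kappa+(3/4)^j|B_0|$.*

*Proof.* The sets $F$ at any one depth are disjoint, which gives the running time. Every remaining hyperedge lies in a bag. A vertex of $V(F)$ outside the bag passes to at most one child. A vertex in the bag is in the bag of every child to which it passes. Hence we have a tree decomposition. The boundary of a child has at most $\kappa+\max\{k_0,3|B|/4\}$ vertices, and the bound on $|B|$ follows by induction.

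It remains to bound the discarded weight. The weighted degrees at a node sum to at most $\Delta W$, and those in $Y\setminus Y'$ are at most $2^{-g}W$. Therefore
$$\|a\|_{Y\setminus Y'}\le\sigma W.\tag{4.2}$$

*Type II nodes.* Here $\|a\|_Y\le2\sigma W$, so the node discards weight $O(\Delta\sigma W\log^4\nu)$. Each child has at most $\kappa+\frac34|V(F)|\le\frac78|V(F)|$ vertices. A path from the root thus contains $O(\log\nu)$ nodes of type II. In total these nodes discard $O(\Delta\sigma\log^5\nu)\,\omega(E)$, which is at most $\delta\,\omega(E)/3$ by (4.1).

*Type I nodes.* Degrees within a class differ by a factor of at most two. So a crowded class $K$ has $\|a\|_K\le2a(K)/\sqrt s$. With (4.2) this gives
$$\sigma W<\|a\|_{Y'}\le\frac{2g\,a(T)}{\sqrt s},\qquad\|a\|_Y\le\frac{4g\,a(T)}{\sqrt s}.\tag{4.3}$$
The classes together have at most $J=\Delta2^g$ vertices, and $|B|\le6\cdot2^g$. The logarithms in Lemma 4.1 are therefore $O(g)$, and the node discards weight $O(\Delta g^5a(T)/\sqrt s)$.

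We bound the sum of $a(T)$ with a potential. Define
$$U_j(F)=\min_{|Z|\le j}\ \sum_{v\notin Z}a_F(v),\qquad\Phi(F)=\sum_{j=1}^J\frac{U_j(F)}j.$$
Then $0\le\Phi(F)\le O(g\Delta)\,\omega(F)$. At every large node $\sum_iU_j(F_i)\le U_j(F)$, because the minimizer for $F$ can be used in each child.

Consider a node of type I. Let $k=|T|$, and let $\ell$ be the number of vertices in the classes of larger degree than $T$. Each such class has at most $k$ vertices. Indeed, either it has fewer than $s$ vertices, or its total degree is at most $a(T)$ while its individual degrees are larger. Hence $\ell+k\le\min\{gk,J\}$.

Let $Z$ consist of these $\ell$ vertices and $T$. They are the $\ell+k$ vertices of largest degree. Since $T\cap H=\emptyset$, each child contains at most $\ell+3k/4$ of them. Each vertex of $T$ has degree at least $a(T)/(2k)$. So for every integer $j\in[\ell+3k/4,\ \ell+7k/8]$,
$$\sum_iU_j(F_i)\ \le\ \sum_{v\notin Z}a(v)\ \le\ U_j(F)-\frac k8\cdot\frac{a(T)}{2k}.$$
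There are at least $k/10$ such integers, and each is at most $gk$. Thus
$$\Phi(F)-\sum_i\Phi(F_i)\ge\frac{a(T)}{160g}.$$
Summing over the tree gives
$$\sum_{\text{type I}}a(T)\le160g\,\Phi(E)=O(g^2\Delta)\,\omega(E).\tag{4.4}$$
The type I nodes therefore discard $O(\Delta^2g^7/\sqrt s)\,\omega(E)=O(\delta/g)\,\omega(E)\le\delta\,\omega(E)/3$.

*The depth limit.* By (4.3) and (4.4),
$$\sum_{\text{type I}}W\le O\!\left(\frac{g^3\Delta}{\sigma\sqrt s}\right)\omega(E)\le2^{g/2}\omega(E).$$
A hyperedge that reaches depth $2^g$ has passed through at least $2^g-O(\log\nu)\ge2^{g-1}$ nodes of type I. Such hyperedges have total weight at most $2^{1-g/2}\omega(E)\le\delta\,\omega(E)/3$. ∎

### 4.3. Making large bags rare

*Proof of Theorem 4.1.* Write $\Lambda=\Delta/\delta$. We make two passes, each with $\delta/2$ in place of $\delta$.

The first pass uses $B_0=\emptyset$, $\nu=N$, and the least $g_1$ allowed by (4.1). Let $\kappa_1$ be the resulting value of $\kappa$, and use the stopping size $n_0=4^{6\kappa_1}$.

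The second pass replaces each small node $(F,B)$ by a decomposition of $F$ with initial boundary $B$. Here $|B|\le5\kappa_1$, and we take $\nu=n_0$. A single value $g_2$ with $2^{g_2}=\mathrm{poly}(\Lambda\kappa_1)$ is valid for all these calls. Let $\kappa_2$ be the resulting value of $\kappa$, and use the stopping size $8\kappa_2$. The root bag of each call contains $B$, so the result is a tree decomposition. The running time and discarded weight are as claimed, by Lemma 4.2.

We have $\kappa_1\le\mathrm{poly}(\Lambda)(\log\log N)^{17}$ and $\kappa_2\le\mathrm{poly}(\Lambda)(\log\log\log N)^{17}$. The inequality $uv\le u^2+v^2$, applied in the exponents, gives
$$n_0\le2^{\mathrm{poly}(\Lambda)}N,\qquad4^{8\kappa_2}\le2^{\mathrm{poly}(\Lambda)}\log N.\tag{4.5}$$

The tree has at most $\mathrm{poly}(\Lambda\log N)\,|E|$ nodes. By the boundary bound, there is $j_0=O(\log\kappa_1)$ such that every second-pass node at depth at least $j_0$ in its call has a bag of size at most $8\kappa_2$. Call all other nodes *wide*. Their bags have size at most $6\kappa_1+8\kappa_2$.

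A large node of the first pass has more than $n_0/\Delta$ hyperedges. So there are at most $2^{g_1}\Delta|E|/n_0$ such nodes. Since every node has at most four children, the number of wide nodes is at most $\kappa_1^{O(1)}(1+2^{g_1}\Delta|E|/n_0)$. Each contributes at most $n_0\cdot4^{8\kappa_2}$ to the sum. Altogether
$$\sum_t4^{|\mathrm{bag}(t)|}\le4^{8\kappa_2}\cdot\mathrm{poly}(\Lambda\log N)\cdot(|E|+n_0),$$
and (4.5) completes the proof. ∎

## 5. Putting together the rounding algorithm

### 5.1. Instances of bounded depth

*Proof of Theorem 2.2.* We may assume $2\le\Delta\le N$. Let $E$ be the set of distinct nonempty traces $R(p)$, and order $R$ by Lemma 3.1. For every point $p$ and every prefix $q$ of $R(p)$, write down the constraint
$$|X\cap q|\ge b_p-|R(p)\setminus q|\quad\text{(covering)},\qquad|X\cap q|\le b_p\quad\text{(packing)}.$$
Every feasible solution satisfies these constraints. For each distinct prefix we keep only the strongest one.

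Assign each prefix $q$ to a *host*, which is a hyperedge having $q$ as a prefix. If $q\in E$, let $q$ host itself. Let $\omega_e$ be the sum, over the prefixes hosted by $e$, of the weight of their last elements. By Lemma 3.1, $\omega(E)=O(\Delta^8)\,c(R)$. Apply Theorem 4.1 with parameter $\Theta(\delta/\Delta^8)$, so that the discarded weight is at most $\delta\,c(R)$.

Now solve exactly the problem whose constraints are the prefixes with a surviving host. Each such constraint lies in a bag, so the standard dynamic program over the tree decomposition applies. A bag of size $w$ has $2^w$ assignments and contains at most $2^w$ distinct prefixes. The time is thus $2^{\mathrm{poly}(\Delta/\delta)}\cdot\widetilde O(N)$. Ranges in no bag are omitted for covering and included for packing. We have solved a relaxation, so the solution $X$ is at least as good as the optimum.

For every prefix whose host was discarded, add its last element to $X$ for covering, or remove that element from $X$ for packing. This changes the weight by at most $\delta\,c(R)$.

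To check feasibility at $p$, let $q$ be the longest prefix of $R(p)$ with a surviving host, or $q=\emptyset$ if there is none. All of $R(p)\setminus q$ has been added for covering, or removed for packing. If $q\ne\emptyset$, the constraint of $q$ now implies that of $p$. If $q=\emptyset$, then $X$ contains all of $R(p)$ for covering and none of it for packing, so the constraint of $p$ again holds. ∎

### 5.2. General instances

*Proof of Theorem 2.1.* Compute $x$ by Fact 3.1 and a state $(y,A)$ by Lemma 3.5, and suppose that both succeed. Let $S=\operatorname{supp}y$ and $\Delta=L^3$. Apply Theorem 2.2, with $\delta=\eta/\Delta$, to the instance formed by $S$ and the open points. In the covering case this instance is feasible by Lemma 3.2. Let $X_0$ be the result, and output $X=X_0\cup A$. This set is feasible for the original instance.

For covering, every nonzero $y_r$ is at least $1/L$. Hence $\delta\,c(S)\le\eta\langle c,y\rangle$. By Definition 2.2 and Lemmas 3.2 and 3.5,
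$$c(X)\le\mathrm{OPT}(S)+\eta\langle c,y\rangle+c(A)\le\Bigl(\frac\gamma{1-4\eta}+\eta\Bigr)\langle c,y\rangle+c(A)\le(1+O(\eta))\,\gamma\,\mathrm{LP}.$$

For packing, all points are open. Greedy coloring in the order of Lemma 3.1 partitions $S$ into at most $42\Delta+1$ feasible sets. Hence $\delta\,c(S)\le43\eta\,\mathrm{OPT}(S)$, and
$$c(X)\ge(1-43\eta)\,\mathrm{OPT}(S)\ge\frac{1-43\eta}{1+4\eta}\cdot\frac{\langle c,y\rangle}\gamma\ge(1-O(\eta))\frac{\mathrm{LP}}\gamma.$$

The ratio $\Delta/\delta$ is polynomial in $d/\eta$ and $\log\log\log N$. As in (4.5), it follows that $2^{\mathrm{poly}(\Delta/\delta)}\le2^{\mathrm{poly}(d/\eta)}\log N$. One trial therefore meets the time bound, and it succeeds with probability $\Omega(\eta)$.

Run $O(\eta^{-1}\log N)$ independent trials with the same $x$. Abort any trial that exceeds the time bound, and check each output against the listed traces. The best feasible output satisfies the theorem with high probability. ∎

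## 6. Halfspaces and disks

It remains to verify the hypotheses for Corollary 2.1. The construction below is in the spirit of [9, 13]. All halfspaces are closed.

**Lemma 6.1.** *Let $V,Q\subset\mathbb R^3$ be finite. The sets $\{v\in V:\langle v,p\rangle\ge1\}$, for $p\in Q$, have a planar support on $V$.*

*Proof.* Scale $Q$ up slightly and perturb $V$, without changing the sets, so that $V\cup\{0\}$ is in general position. If $|V|\le4$, use the complete graph. Otherwise start with the edge graph of $K=\operatorname{conv}(V\cup\{0\})$, omitting the origin. The vertices of a polytope that lie in a halfspace induce a connected subgraph, and our halfspaces avoid the origin. So this is a planar support for the vertices placed so far.

The tetrahedra spanned by $0$ and the facets not containing $0$ tile $K$. Suppose that a tetrahedron $0v_1v_2v_3$ contains unplaced points. Take the one, $u$, that is nearest to the plane through $v_1,v_2,v_3$, and join it to these three vertices. This subdivides a triangular face, so the graph stays planar. A halfspace that contains $u$ but not $0$ contains some $v_i$, so the graph is still a support.

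Replace the tetrahedron by $0uv_1v_2$, $0uv_2v_3$ and $0uv_3v_1$. By the choice of $u$, the omitted tetrahedron $uv_1v_2v_3$ contains no unplaced point. We can therefore continue until all points are placed. ∎

**Lemma 6.2.** *The range space of points and halfspaces in $\mathbb R^3$ is nearly planar, and so is its dual.*

*Proof.* First let the vertex set $S$ consist of points. Choose one of them as the origin and join it to all the others. This handles the halfspaces that contain it, and Lemma 6.1 handles the rest.

Now let $S$ consist of halfspaces. If they cover $\mathbb R^3$, then at most four of them do, by Helly's theorem. Joining these to all other vertices gives a support. Otherwise choose an uncovered point as the origin. Each halfspace then has the form $\{p:\langle v,p\rangle\ge1\}$, and Lemma 6.1 applies to the vectors $v$. ∎

*Proof of Corollary 2.1.* For halfspaces, combine Lemma 6.2 with the dynamic emptiness oracle of [12], which also serves the dual range space (see [29, Section 2]). Points and disks reduce to this case by lifting to the paraboloid.

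For dominating set, the intersection hypergraph of disks with respect to disks has hereditary planar supports [31]. Testing whether a disk meets a set of disks is an additively weighted nearest neighbor query. Such queries can be answered under deletions in polylogarithmic amortized expected time [25]. So Theorem 2.1 applies.

For independent set, $P$ implicitly consists of one point from each of the $O(n^2)$ faces of the arrangement. The range space is nearly planar by Lemma 6.2 and lifting. Our algorithm accesses $P$ in only two places.

- The first is Fact 3.1. We replace it by [29, Theorem 2.3], which gives a $(1\pm\eta)$-approximate solution of this LP in $\widetilde O(n/\eta^4)$ time.
- The second is the listing of traces in Lemma 3.5. The union bound there still holds for $O(n^2)$ points. On the event $\mathcal E$, the disks of the support have depth $O(L_1)$ everywhere. Their arrangement then has complexity $O(nL_1)$ [3], and a plane sweep lists all traces in $\widetilde O(nL_1^2)$ time.

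The rest of the algorithm runs on this explicit instance. ∎
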